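# SEMIDEFINITE FORMULATIONS FOR PACKING A TREE BY SUBTREES

Claude

*Autonomous unpublished manuscript*

For a tree with $n$ vertices and positive vertex weights, the packings of rooted subtrees are studied in the $O(n)$ coordinates that record roots, subtree weights, covered vertices and flows. For every such tree, the smallest exact semidefinite formulation of their convex hull has size (total matrix order) $\Theta(n^{3/2})$, and the smallest linear one has size $\Theta(n^2)$. The same holds for uncapacitated lot sizing with positive demands, with or without backlogging.

AMS subject classification: 90 C 27, 90 C 22, 05 C 05

## 1. Introduction

Let $R$ be a tree on a set $V$ of $n$ vertices, and write $[u,v]$ for the path from $u$ to $v$. Bárány, Edmonds and Wolsey [2, Theorem 3] proved that the polytope

$$(Q)\qquad \sum_{u\in V}x(u,v)\le 1\quad(v\in V),\qquad 0\le x(u,v)\le x(u,v')\quad(u,v\in V,\ v'\in[u,v])$$

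has 0-1 vertices. They are the packings of rooted subtrees, with $x(u,v)=1$ when $v$ belongs to the subtree rooted at $u$.

An arbitrary objective needs all $n^2$ variables. But in lot sizing, which motivated [2], and in plant location on a tree, the objective has only $O(n)$ parameters. Fix weights, or demands, $d_v>0$, and put

$$y_u=x(u,u),\qquad z_u=\sum_v d_v\,x(u,v),\qquad w_v=\sum_u x(u,v),$$

$$f_{\vec e}=\sum\{d_v\,x(u,v):\ \text{the path from } u \text{ to } v \text{ uses } \vec e\,\}$$

for each directed edge $\vec e$. Let $\Pi$ be the image of $Q$ in the coordinates $(y,z,w,f)$. Fixed costs, production costs, revenues and transport costs are all linear on $\Pi$.

We ask how much smaller than $Q$ a description of $\Pi$ can be. One might hope for nearly linear size. Lot sizing can be solved in time $O(n\log n)$ [1, 15], and the quadratic assignment formulation of the permutahedron can be replaced by one of size $O(n\log n)$ [9].

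A *formulation* of a convex set expresses it as an affine image of the solution set of a system

$$(S)\qquad L(\omega)=0,\qquad M_1(\omega)\succeq0,\ \dots,\ M_N(\omega)\succeq0 .$$

Here $L$ and the $M_i$ are affine maps with real coefficients, and the *block* $M_i(\omega)$ is a symmetric matrix of order $h_i$. The *size* is $\sum h_i$. The formulation is *linear* if every $h_i=1$. Thus $Q$ gives a linear formulation of $\Pi$ of size at most $2n^2$.

Our first result is that, for every tree and all positive weights, each formulation of $\Pi$ satisfies

$$\sum h_i\ \ge\ (2n/3)^{3/2}-O(n)\qquad\text{and}\qquad \sum h_i^2\ \ge\ \lfloor n^2/4\rfloor .$$

By the second inequality, $Q$ is optimal up to a constant factor among linear formulations, and among all formulations with blocks of bounded order.

Our second result is a construction of size $O(n^{3/2})$, again for every tree and all positive weights. So $Q$ can be improved by a factor of order $\sqrt n$ and no more. The saving is in the order of the matrices, since their number of entries cannot be subquadratic. In Section 5 both results are carried over to lot sizing.

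Quadratic formulations of lot sizing go back to Krarup and Bilde [11]; see also [2, 3, 13]. We know of no published superlinear lower bound for these polyhedra, even for linear formulations, and of no exact formulation of subquadratic size. Superpolynomial semidefinite lower bounds are known for polytopes of NP-hard problems [12].

Fawzi, Saunderson and Parrilo [5] found a polynomial gap between linear and semidefinite size for certain cyclic polytopes. The recent preprints [14, 18] together give one for spanning trees. In both examples the semidefinite size is nearly linear in the dimension. Here it is polynomially larger than the dimension, and both sizes are determined up to constant factors.

## 2. Formulations with a given pattern of slacks

We abbreviate positive semidefinite to psd, and write $\langle X,Y\rangle=\operatorname{tr}XY$ and $a^+=\max\{a,0\}$. If $X,Y$ are psd then $\langle X,Y\rangle\ge0$, with equality exactly when the range of $X$ lies in the kernel of $Y$.

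The first statement is the semidefinite form [7, 10] of Yannakakis' factorisation theorem [16]. We recall its proof to show that no regularity assumption is needed.

**Proposition 1.** *Let $P$ have a formulation with blocks of orders $h_1,\dots,h_N$. To each $\pi\in P$, and to each affine function $\sigma$ with $\min_P\sigma=0$, one can assign block diagonal psd matrices $X(\pi)$ and $Y(\sigma)$, with blocks of these orders, so that $\sigma(\pi)=\langle X(\pi),Y(\sigma)\rangle$.*

**Proof.** Let $\Omega$ be the solution set of $(S)$ and $\omega_0$ a relative interior point of it. Each $M_i(\omega)$ with $\omega$ in $\Omega$, and hence with $\omega$ in its affine hull, vanishes on the kernel of $M_i(\omega_0)$. Restrict $\omega$ to this hull and $M_i$ to the range of $M_i(\omega_0)$. The system becomes strictly feasible. Semidefinite duality then gives psd matrices $Y_i$ with $\sigma=\sum\langle M_i(\omega),Y_i\rangle$ on $\Omega$. For the blocks of $X(\pi)$ take the $M_i(\omega)$ at any preimage $\omega\in\Omega$ of $\pi$. ∎

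The main step is the following. It divides the available dimensions among the values of an index $t$, while preserving a triangular part of the inner products.

**Proposition 2.** *Let $X_{t,l}$ and $Y_{t,m}$ $(1\le t\le p,\ 1\le l,m\le q)$ be psd matrices of order $h$ such that*

$$\langle X_{u,l},Y_{t,m}\rangle=0\qquad(u\ne t,\ l\ge m).$$

*Then there are subspaces $G_1,\dots,G_p$ of $\mathbf R^h$ with $\sum_t\dim G_t\le h$, and psd matrices $X'_{t,l}$ with range in $G_t$, such that*

$$\langle X'_{t,l},Y_{t,m}\rangle=\langle X_{t,l},Y_{t,m}\rangle\qquad(l\ge m).\tag{1}$$

**Proof.** Let $U_{t,l}$ be the range of $X_{t,l}$. Set

$$E_m=\sum_{u}\sum_{l\ge m}U_{u,l},\qquad N_{t,m}=\sum_{u\ne t}\sum_{l\ge m}U_{u,l}.$$

These spaces decrease with $m$ and are zero for $m=q+1$. By hypothesis $N_{t,m}\subseteq\ker Y_{t,m}$. Since $E_m=U_{t,m}+N_{t,m}+E_{m+1}$, we can choose a subspace $H_{t,m}\subseteq U_{t,m}$ with

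$$E_m=H_{t,m}\oplus(N_{t,m}+E_{m+1}).\tag{2}$$

The sum of all the $H_{t,m}$ is direct. Indeed, in a nontrivial relation among them, take a nonzero term, from $H_{t,m}$ say, with $m$ least. All other terms lie in $N_{t,m}+E_{m+1}$, contrary to (2). So the spaces $G_t=\sum_mH_{t,m}$ have total dimension at most $h$.

Downward induction on $m$, using (2) and $N_{t,m+1}\subseteq N_{t,m}$, gives $E_m\subseteq G_t+N_{t,m}$. Write $X_{t,l}=\sum_j a_ja_j^{T}$ with $a_j\in U_{t,l}$. As $U_{t,l}\subseteq E_l$, there are $g_j\in G_t$ with $a_j-g_j\in N_{t,l}$. Put $X'_{t,l}=\sum_j g_jg_j^T$.

If $l\ge m$, then $N_{t,l}\subseteq N_{t,m}\subseteq\ker Y_{t,m}$. Hence $a_j^TY_{t,m}a_j=g_j^TY_{t,m}g_j$ for all $j$, which proves (1). ∎

**Definition.** A *$(p,q)$-pattern* in a convex set $P$ consists of numbers $D_1<\dots<D_q$, points $\pi_{t,l}\in P$, and affine functions $\sigma_{t,m}$ nonnegative on $P$ $(1\le t\le p,\ 1\le l,m\le q)$, such that

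$$\sigma_{t,m}(\pi_{u,l})=\begin{cases}(D_l-D_m)^+&\text{if } u=t,\\ (D_m-D_l)^+&\text{if } u\ne t.\end{cases}\tag{3}$$

**Theorem 3.** *If $P$ has a $(p,q)$-pattern, then every formulation of $P$ satisfies $\sum h_i^2\ge p(q-1)$. If $q\ge3$, it also satisfies*

$$\sum h_i\ge p\left(\sqrt{2q-6}-\tfrac12\right).$$

**Proof.** Each $\sigma_{t,m}$ vanishes at $\pi_{t,m}$, so Proposition 1 gives matrices $X_{t,l}=X(\pi_{t,l})$ and $Y_{t,m}=Y(\sigma_{t,m})$. By (3) they satisfy the hypothesis of Proposition 2 with $h=\sum h_i$.

We bound the size first. Fix $t$, let $g=\dim G_t$, and consider the $q\times q$ matrix

$$Z(l,m)=\langle X'_{t,l},Y_{t,m}\rangle-(D_l-D_m).$$

The symmetric matrices with range in $G_t$ form a space of dimension $g(g+1)/2$. Hence $\operatorname{rank}Z\le g(g+1)/2+2$.

For $l\ge m$ we have $Z(l,m)=0$, by (1) and (3). For $l<m$ the inner product is nonnegative, so $Z(l,m)\ge D_m-D_l>0$. Thus $Z$ is strictly triangular of rank $q-1$. It follows that $g(g+1)\ge2q-6$, and so $g\ge\sqrt{2q-6}-\frac12$. Summing over $t$ gives the bound on $\sum h_i$.

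For the other inequality, say that a block *sees* the pair $(t,m)$, $m<q$, if it contributes a positive amount to $\langle X_{t,m+1},Y_{t,m}\rangle$. Each of the $p(q-1)$ pairs is seen by some block. It suffices to show that a block of order $h_i$ sees at most $h_i^2$ pairs.

Restrict all matrices to this block. Inner products that were zero remain zero, so Proposition 2 applies to the restrictions. If $(t,m)$ is seen, then $G_t\neq0$ by (1). So at most $h_i$ values of $t$ occur.

Moreover, if $(t,m)$ is seen, the kernel of $Y_{t,m}$ contains $U_{t,1}+\dots+U_{t,m}$ but not $U_{t,m+1}$. This sum therefore grows when $m$ is increased by one. For each $t$ this happens at most $h_i$ times. ∎

The dimension count $g(g+1)/2$ is the standard one [10]. For linear formulations the last part of the proof is a fooling set argument; see [6].

## 3. Lower bounds for packing a tree

We now find a pattern in $\Pi$. Number the vertices $1,\dots,n$ so that every initial segment spans a subtree, and put $D_l=d_1+\dots+d_l$. Fix $p$ with $1\le p<n$. The indices will range over $1\le t\le p$ and $p\le l,m\le n$, so that $q=n-p+1$.

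Let $\pi_{t,l}$ come from the packing that consists of $\{1,\dots,l\}$, rooted at $t$, and the singletons $\{v\}$, $v>l$. Define

$$\sigma_{t,m}=\sum_{u\le p,\ u\ne t}(D_my_u-z_u)+\sum_{v>m}d_v(1-y_v).$$

**Claim.** *These points and functions form a $(p,\,n-p+1)$-pattern in $\Pi$.*

**Proof.** Let $x\in Q$. From $x(u,v)\le y_u$ we get

$$z_u-D_my_u\le\sum_{v>m}d_v\,x(u,v).$$

Sum this over $u\le p$, $u\ne t$. For $v>m\ge p$ we have $\sum_{u\le p}x(u,v)\le1-y_v$, and so $\sigma_{t,m}\ge0$.

At $\pi_{u,l}$ the second sum in $\sigma_{t,m}$ equals $(D_l-D_m)^+$. The first equals $0$ if $u=t$, and $D_m-D_l$ otherwise. This is (3). ∎

Applying Theorem 3 with $p=\lfloor2n/3\rfloor$ and with $p=\lfloor n/2\rfloor$ gives the lower bounds.

**Theorem 4.** *For every tree with $n\ge2$ vertices and all positive weights, each formulation of $\Pi$ satisfies*

$$\sum h_i\ge(2n/3)^{3/2}-O(n),\qquad \sum h_i^2\ge\lfloor n^2/4\rfloor,$$

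*with an absolute implied constant.* ∎

## 4. A semidefinite formulation for packing a tree

We cut the array $x(u,v)$ into rectangles and retain little more than the row and column sums of each. So we first treat a single rectangle.

Let $A,B\subseteq V$ with $B\neq\emptyset$. Let $K(A,B)$ be the cone of all $(y,z,w)\in\mathbf R^A\times\mathbf R^A\times\mathbf R^B$ that have a *realisation*, that is, an array $x$ on $A\times B$ with

$$0\le x_{uv}\le y_u,\qquad z_u=\sum_{v\in B}d_vx_{uv},\qquad w_v=\sum_{u\in A}x_{uv}.$$

We write $y(S)=\sum_{u\in S}y_u$, and similarly for other vectors.

A nonnegative triple with $z(A)=\sum_vd_vw_v$ belongs to $K(A,B)$ provided that

$$y(S)\,d(U)+\sum_{v\in B\setminus U}d_vw_v-z(S)\ge0\qquad(S\subseteq A,\ U\subseteq B).\tag{4}$$

This is the max-flow min-cut theorem, as in Gale [8]. Give $u$ the supply $z_u$, give $v$ the demand $d_vw_v$, and give the arc $uv$ the capacity $y_ud_v$. Then (4) says that every cut has capacity at least $z(A)$. A maximum flow, divided by $d_v$ on each arc $uv$, is a realisation.

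### A system for $K(A,B)$

Let $k=\lceil\sqrt{|B|}\,\rceil$ and place the elements of $B$ in distinct cells of a $k\times k$ grid. Let $B_i$ be the set of elements in row $i$, and $j(v)$ the column of $v$. (Folding a vector into a square matrix is the known way to represent a Euclidean ball of dimension $k^2$ by a block of order $2k$.)

We use variables $\xi_{uv}$, unrestricted in sign, and require

$$y,z,w\ge0,\qquad z_u=\sum_{v\in B}d_v\xi_{uv},\qquad w_v=\sum_{u\in A}\xi_{uv}.\tag{5}$$

We also use one psd matrix of order $2k|A|+|B|$. Regard it as the Gram matrix of vectors $a_{ui}$, $b_{uj}$, $c_v$, where $u\in A$, $1\le i,j\le k$ and $v\in B$. For all $u,u',i,j,j'$, and all $v,v'\in B_i$, we prescribe

$$\begin{aligned}
a_{ui}\cdot a_{u'i}&=\delta_{uu'}\sum_{s\in B_i}d_s\xi_{us}, &\qquad a_{ui}\cdot b_{u'j(v)}&=\delta_{uu'}\sqrt{d_v}\,\xi_{uv},\\
b_{uj}\cdot b_{u'j'}&=\delta_{uu'}\delta_{jj'}\,y_u, & a_{ui}\cdot c_v&=d_v\xi_{uv},\\
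c_v\cdot c_{v'}&=\delta_{vv'}\,d_vw_v, & b_{uj}\cdot c_v&=0\quad\text{if } j\ne j(v).
\end{aligned}\tag{6}$$

Here $\delta$ is the Kronecker symbol. The remaining entries are free.

**Proposition 5.** *The system (5), (6) is a formulation of $K(A,B)$ of size $O(|A|\sqrt{|B|}+|B|)$.*

**Proof.** The cone $K(A,B)$ is generated by the following triples. Choose $u_0\in A$ and $W\subseteq B$, let $y$ be the unit vector at $u_0$, and let $x_{uv}$ be $1$ if $u=u_0$, $v\in W$, and $0$ otherwise.

For such a triple take $\xi=x$. With $\mathbf e_1,\dots,\mathbf e_k$ the unit vectors of $\mathbf R^k$, put

$$c_v=\sqrt{d_v}\,x_{u_0v}\,\mathbf e_{j(v)},\qquad b_{u_0j}=\mathbf e_j,\qquad a_{u_0i}=\sum_{v\in B_i}c_v,$$

and $a_{ui}=b_{uj}=0$ for $u\ne u_0$. Then (5) holds, and so does (6), because the elements of $B_i$ lie in distinct columns. The solutions of the system form a convex cone, so their projection contains $K(A,B)$.

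Conversely, take a solution, and let $S\subseteq A$, $U\subseteq B$. Fix a row $i$ and put

$$a=\sum_{u\in S}a_{ui},\qquad b=\sum_{u\in S}\ \sum_{v\in B_i\cap U}\sqrt{d_v}\,b_{uj(v)},\qquad c=\sum_{v\in B_i\setminus U}c_v .$$

Write $\eta_v=d_v\sum_{u\in S}\xi_{uv}$. By (6),

$$|a|^2=\eta(B_i),\qquad |b|^2=y(S)\,d(B_i\cap U),\qquad |c|^2=\sum_{v\in B_i\setminus U}d_vw_v,$$

$$a\cdot b=\eta(B_i\cap U),\qquad a\cdot c=\eta(B_i\setminus U),\qquad b\cdot c=0 .$$

Therefore

$$0\le|b+c-a|^2=y(S)\,d(B_i\cap U)+\sum_{v\in B_i\setminus U}d_vw_v-\eta(B_i).$$

Since $\eta(B)=z(S)$, summing over $i$ yields (4). By (5) the triple is nonnegative and $z(A)=\sum d_vw_v$. So it lies in $K(A,B)$. ∎

### Restoring the tree

The rows of an array in $Q$ must decrease along the tree. In a rectangle it is enough to impose this on the column sums.

**Claim 1.** *Every point of $K(A,B)$ has a realisation in which $w_v\le w_{v'}$ implies $x_{uv}\le x_{uv'}$ for all $u$.*

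**Proof.** Choose a realisation minimising $\sum d_vx_{uv}^2$. Suppose that $w_v\le w_{v'}$ and $x_{uv}>x_{uv'}$. Then $x_{u'v}<x_{u'v'}$ for some $u'$. Move $\varepsilon/d_v$ from $x_{uv}$ to $x_{u'v}$, and move $\varepsilon/d_{v'}$ from $x_{u'v'}$ to $x_{uv'}$. For small $\varepsilon>0$ this is another realisation. The derivative of the objective at $\varepsilon=0$ is

$$2(x_{uv'}-x_{uv})+2(x_{u'v}-x_{u'v'})<0,$$

a contradiction. ∎

Now let $C$ be a subtree with distinct vertices $\alpha,\beta$, and let $B=V(C)\setminus\{\alpha\}$. Consider the nonnegative arrays $x$ on $A\times V(C)$ whose rows are nonincreasing along every path leaving $\alpha$. Let $K(A,C,\alpha,\beta)$ be their image under

$$y_u=x_{u\alpha},\qquad y'_u=x_{u\beta},\qquad z_u=\sum_{v\in B}d_vx_{uv},\qquad w_v=\sum_{u\in A}x_{uv}\quad(v\in B).$$

**Proposition 6.** *$K(A,C,\alpha,\beta)$ has a formulation of size $O(|A|\sqrt{|B|}+|B|)$.*

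**Proof.** We show that it consists of the points

$$(y,y',z,w)=(y^0+y^1,\ y^1,\ z^0+z^1,\ w^0+w^1)$$

for which

i) $(y^i,z^i,w^i)\in K(A,B)$ for $i=0,1$;

ii) $w^0$ and $w^1$ are nonincreasing, away from $\alpha$, along each edge with both ends in $B$;

iii) $w^0_\beta=0$ and $w^1_\beta=y^1(A)$.

The size bound then follows from Proposition 5.

Given $x$, put $x^1_{uv}=\min\{x_{uv},y'_u\}$ and $x^0_{uv}=(x_{uv}-y'_u)^+$. Both arrays have nonincreasing rows. With $y^1=y'$ and $y^0=y-y'$ they realise triples satisfying i)–iii).

Conversely, take realisations $x^0,x^1$ as in Claim 1. By ii) their rows are nonincreasing on $B$. By iii), $x^0_{u\beta}=0$ and $x^1_{u\beta}=y^1_u$. So $x^0+x^1$, extended by $x_{u\alpha}=y_u$, is an array of the required kind. ∎

### Cutting the array into rectangles

A *boundary vertex* of a subtree is one of its vertices that meets an edge of $R$ outside it. A *cluster* is a subtree with at least one edge and at most two boundary vertices. We need a standard separator fact.

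**Claim 2.** *The edges of a cluster with $k\ge2$ edges can be partitioned into at most four clusters, each with at most $2k/3$ edges.*

**Proof.** At a centroid, each branch has at most $\lfloor(k+1)/2\rfloor\le2k/3$ edges. Hence the branches can be grouped into two subtrees with at most $2k/3$ edges each. Only the centroid can be a new boundary vertex, so at most one of the two has three boundary vertices.

If one does, let $\mu$ be the median of these three vertices. Each branch at $\mu$ contains at most one of them other than $\mu$. Group the branches at $\mu$ into at most three subtrees with the same property. These are clusters. ∎

**Theorem 7.** *For every tree with $n\ge2$ vertices and all positive weights, $\Pi$ has a formulation of size $O(n^{3/2})$, with an absolute implied constant.*

**Proof.** Starting with $R$, apply Claim 2 recursively until only single edges remain. For each vertex $u$ fix an edge $e_u$ incident with it.

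To each ordered pair $(C',C)$ of distinct clusters produced by the same split we associate a *rectangle* $A\times B$. Let $A=\{u:e_u\in E(C')\}$. Let $\alpha$ be the vertex of $C$ nearest to $C'$, and put $B=V(C)\setminus\{\alpha\}$. Then $\alpha$ is a boundary vertex of $C$, and every path from $A$ to $C$ reaches $C$ at $\alpha$. Let $\beta$ be the other boundary vertex of $C$, or any vertex of $B$ if there is none.

For fixed $u$, the edge $e_u$ and the clusters $C$ of the rectangles with $u\in A$ partition the edges of $R$. Matching each edge with its end farther from $u$, we see that the two ends of $e_u$ and the sets $B$ of these rectangles partition $V$.

The monotonicity constraints of $Q$ need only be imposed across single edges. Thus $Q$ is defined by

a) for each rectangle, the condition that $x$ on $A\times V(C)$ is nonnegative, with rows nonincreasing away from $\alpha$;

b) for each $u$, the inequalities $0\le x(u,v)\le x(u,u)$, where $e_u=uv$;

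c) for each $v$, the inequality $\sum_ux(u,v)\le1$.

Fix a rectangle, and consider the variables $x(u,v)$ with $u\in A$ and $v\in B\setminus\{\beta\}$. Such a vertex $v$ meets only edges of $C$. So these variables occur neither in b) nor in condition a) of another rectangle, and none of them is a coordinate $x(u,u)$ of $\Pi$.

They enter c) and the coordinates $z,w$ of $\Pi$ only through the weighted row sums and the column sums of the rectangle. The same is true of $f$. Indeed, for $(u,v)\in A\times B$ the path from $u$ to $v$ is $[u,\alpha]$ followed by $[\alpha,v]$. Whether it uses $\vec e$ depends only on $v$ if $\vec e$ lies in $C$, and only on $u$ otherwise.

We may therefore eliminate these variables in every rectangle, replacing a) by membership in $K(A,C,\alpha,\beta)$. With Proposition 6 this gives a formulation of $\Pi$.

Conditions b) and c) have size $O(n)$. The split of a cluster with $k$ edges produces at most twelve rectangles, each with $|A|\le2k$ and $|B|\le k$. It therefore contributes $O(k^{3/2})$. The clusters at depth $j$ of the recursion are edge-disjoint and have at most $(2/3)^jn$ edges each. So the total size is

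$$O\Big(\sum_{j\ge0}n\sqrt{(2/3)^jn}\Big)=O(n^{3/2}).\qquad∎$$

## 5. Further observations

The points used in Section 3 are partitions of the tree, and the inequalities involve only $y$ and $z$. Also, a formulation passes to faces and projections without growing. So the sizes $\Theta(n^{3/2})$ and $\Theta(n^2)$ remain correct if we allow only partitions, or record only $(y,z)$, or both.

A second-order cone of dimension $k$ can be represented by $O(k)$ blocks of order two [4]. By Theorem 4, the cones in any second-order cone formulation of $\Pi$ have total dimension $\Omega(n^2)$. More generally, blocks of order at most $h$ force size $\Omega(n^2/h+n^{3/2})$. We do not know whether this is attained for intermediate values of $h$.

We end with lot sizing over $n$ periods with demands $d_1,\dots,d_n>0$. Let $\Lambda$ be the convex hull of the solutions $(y,z,s,r)$ of

$$(LS)\qquad\begin{aligned}&s_{u-1}-r_{u-1}+z_u=d_u+s_u-r_u,\\ &0\le z_u\le D_ny_u,\qquad y_u\in\{0,1\},\qquad s_u,r_u\ge0\qquad(1\le u\le n),\end{aligned}$$

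where $s_0=r_0=s_n=r_n=0$. The variables are set-ups, production, stock and backlog. The face $\Lambda_0$ given by $r=0$ is the convex hull for the problem without backlogging.

**Theorem 8.** *For all positive demands, the least size of a formulation of $\Lambda$, or of $\Lambda_0$, is $\Theta(n^{3/2})$. The least size of a linear formulation is $\Theta(n^2)$. The implied constants are absolute.*

**Proof.** It suffices to prove the lower bounds for $\Lambda_0$ and the upper bounds for $\Lambda$.

Let $2\le t\le p$ and $p\le l,m\le n$. In the plan $\pi_{t,l}$, period $1$ produces $D_{t-1}$, period $t$ produces $D_l-D_{t-1}$, and each period $v>l$ produces $d_v$. Only these periods are set up. With $J=\{2,\dots,p\}\setminus\{t\}$, put

$$\sigma_{t,m}=\sum_{u\le m,\ u\notin J}z_u+\sum_{u\in J}(D_m-D_{u-1})\,y_u-D_m .$$

Then $\sigma_{t,m}\ge0$ is one of the inequalities of [3], and its validity on $\Lambda_0$ is seen directly. If no period of $J$ is set up, the first sum is at least $D_m$. If $u$ is the earliest period of $J$ that is set up, the first sum is at least $D_{u-1}$ and the second is at least $D_m-D_{u-1}$.

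At $\pi_{u,l}$, the periods after $p$ contribute $(D_m-D_l)^+$ to the two sums. The periods up to $p$ contribute $D_l$ if $u=t$, and $D_m$ otherwise. So (3) holds, and $\Lambda_0$ has a $(p-1,\,n-p+1)$-pattern. Theorem 3 with $p=\lfloor n/2\rfloor$ gives both lower bounds.

For the upper bounds let $R$ be the path $1,\dots,n$. We claim that $\Lambda$ is the set of $(y,z,s,r)$ for which there are $(\hat y,z,\mathbf 1,f)\in\Pi$ and $\rho\ge0$ with

$$\hat y\le y\le\mathbf 1,\qquad s_u=f_{(u,u+1)}+\rho_u,\qquad r_u=f_{(u+1,u)}+\rho_u\qquad(1\le u<n).\tag{7}$$

For a fixed 0-1 vector $y$, the system $(LS)$ describes uncapacitated flows from one source. Its recession directions raise $s_u$ and $r_u$ equally. Its vertices are flows on spanning arborescences, and these divide the periods into intervals, each supplied by one of its own periods (Zangwill [17]). So every solution of $(LS)$ lies in the convex set defined by (7).

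Conversely, $Q$ is integral, so a point $(\hat y,z,\mathbf 1,f)\in\Pi$ is a convex combination of partitions into rooted intervals. Each of these solves $(LS)$. Adding set-ups, or raising $s_u$ and $r_u$ equally, preserves feasibility. Hence every point given by (7) lies in $\Lambda$.

Since (7) adds only $O(n)$ inequalities, the upper bounds follow from Theorem 7 and from $Q$. ∎

## References

[1] A. Aggarwal and J. K. Park, Improved algorithms for economic lot size problems, *Operations Research* **41** (1993), 549–571.

[2] I. Bárány, J. Edmonds and L. A. Wolsey, Packing and covering a tree by subtrees, *Combinatorica* **6** (1986), 221–233.

[3] I. Bárány, T. J. Van Roy and L. A. Wolsey, Uncapacitated lot-sizing: the convex hull of solutions, *Mathematical Programming Study* **22** (1984), 32–43.

[4] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* **26** (2001), 193–205.

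[5] H. Fawzi, J. Saunderson and P. A. Parrilo, Sparse sums of squares on finite abelian groups and improved semidefinite lifts, *Mathematical Programming* **160** (2016), 149–191.

[6] S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis, Combinatorial bounds on nonnegative rank and extended formulations, *Discrete Mathematics* **313** (2013), 67–83.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *Journal of the ACM* **62** (2015), Article 17.

[8] D. Gale, A theorem on flows in networks, *Pacific Journal of Mathematics* **7** (1957), 1073–1082.

[9] M. X. Goemans, Smallest compact formulation for the permutahedron, *Mathematical Programming* **153** (2015), 5–11.

[10] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* **38** (2013), 248–264.

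[11] J. Krarup and O. Bilde, Plant location, set covering and economic lot size: an O(mn)-algorithm for structured problems, *International Series of Numerical Mathematics* **36**, Birkhäuser (1977), 155–180.

[12] J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015), 567–576.

[13] Y. Pochet and L. A. Wolsey, Lot-size models with backlogging: strong reformulations and cutting planes, *Mathematical Programming* **40** (1988), 317–335.

[14] S. Pokutta, (Approximate) symmetric extension complexity of the spanning tree polytope, arXiv:2606.17017 (2026).

[15] A. Wagelmans, S. van Hoesel and A. Kolen, Economic lot sizing: an O(n log n) algorithm that runs in linear time in the Wagner–Whitin case, *Operations Research* **40** (1992), S145–S156.

[16] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* **43** (1991), 441–466.

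[17] W. I. Zangwill, A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach, *Management Science* **15** (1969), 506–527.

[18] A near-cubic lower bound on the extension complexity of the spanning tree polytope, preprint, arXiv:2612.14834 (2026).
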